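# The cost of a strong pattern: a logarithmic law for the other memories of a Hopfield network

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern stored many times in a Hopfield network is easy to retrieve. We determine what it costs the other patterns. Let $D$ be the ratio of the largest degree to the degree of the pattern being recalled. We assume that $D\to\infty$, however slowly, and that patterns whose relative degree exceeds a fixed power of $D$ contribute negligibly to the crosstalk. The degrees are otherwise arbitrary. For crosstalk variance $a/\log D$ and temperature $\tau/\log D$ with $\tau>0$, the critical value of $a$ is $1/2$ when $\tau\le1$ and $\tau-\tau^2/2$ when $\tau\ge1$. Below it, Glauber dynamics started at the pattern stays close to it for a stretched exponential time. Above it, a fixed fraction of the $N$ neurons become wrong within time $\log N$. At zero temperature, $a=1/2$ is the sharp threshold for an energy barrier. Consequently, at suitably low positive temperatures, the capacity is of order $N/\log N$ for Zipf-distributed degrees with any exponent in $(0,1/2)$. It is of order $N/\log\log N$ when the training patterns are merely drawn with replacement.

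## 1 Introduction: What repetition does to the other patterns

In a Hopfield network [11], a pattern presented $d$ times enters the couplings with weight $d$, called its degree. Edalat and Mancinelli [9] proposed such strong patterns as models of attachment types and behavioural prototypes. Edalat [8] argued from the mean field equations that a pattern of degree $d$ has critical temperature $d$, and at least $d^2$ times the storage capacity of a simple pattern. In that analysis the remaining patterns act only through the sum of the squares of their degrees. A pattern of degree $D\ll\sqrt N$ is then invisible to the other memories.

We ask the complementary question. If a network holds a very strong pattern and is started exactly at an ordinary one, does it stay there?

Two special cases have been studied by the methods of physics. For finitely many patterns, Marzban and Viswanathan [13] computed the Hessian of the free energy. They found that a simple pattern with overlap $m$ is stable only if $D(1-m^2)<T$, which gives $T\sim2/\log D$ for large $D$. At zero temperature, Karandashev, Kryzhanovsky and Litinskii [12] derived replica symmetric equations for general degrees. For one strong pattern, expanding their Equation (15) at large $D$ gives a critical load of $1/(2\log D)$ for the simple patterns.

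The rigorous theory known to us concerns other questions. For equal degrees there is the sharp threshold for error-free storage [14, 4], and there are energy barriers at small linear load [15], well short of the predicted $0.138$ [2]. The limiting free energy was recently identified [1], but it describes equilibrium rather than the lifetime of a metastable memory.

Here we find the whole critical curve as $D\to\infty$, under condition (H) of Section 2. Its two ends are the predictions just mentioned, and we prove that it governs the dynamics (Theorems 3.2 and 4.1). The dynamical proof of loss needs a temperature at least of order $1/\log D$. At zero temperature we prove a statement about the energy landscape instead (Theorem 3.3).

The mechanism is as follows. Noise leaves a fraction $D^{-\lambda}$ of the neurons undecided. Their feedback along the strongest pattern has gain $D^{1-\lambda}$, so the threshold is $\lambda=1$. The difficulty is that the instability starts from an overlap of order $N^{-1/2}$. It must be followed for a time that may diverge with $N$, while the other patterns produce much larger, glassy fluctuations. We control these by bounding the information that the trajectory has acquired about the strongest pattern.

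Besides standard concentration inequalities, we use two results from probability. The letter $C$ denotes a constant that may change from line to line.

**Theorem 1.1** (Relative deviations of Vapnik and Chervonenkis [3, Theorem 5.1], applied to slabs). *Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\mathbb R^n$. Let $U\subset\{1,\dots,N\}$ be fixed and $\max(n,1)\le n_0\le N$. With probability at least $1-e^{-n_0}$, for all $u\in\mathbb R^n$ and all intervals $I$,*
$$\tfrac12|U|\Pr(u\cdot\xi\in I)-E\le\#\{i\in U:u\cdot\xi_i\in I\}\le2|U|\Pr(u\cdot\xi\in I)+E,$$
*where $E=Cn_0\log(eN/n_0)$.* □

**Theorem 1.2** (Bonami's inequality [16, Chapter 9]). *Let $0<\vartheta<1$. For $f$ on $\{\pm1\}^n$, let $T_\vartheta f(\xi)=\mathrm Ef(\xi')$, where $\xi'$ has independent coordinates with means $\vartheta\xi_\mu$. Then $\|T_\vartheta f\|_2\le\|f\|_{1+\vartheta^2}$ under the uniform measure.* □

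## 2 The network and its crosstalk

The patterns $\xi^0,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$. Their degrees $d_\mu$ are positive real numbers, which may depend on $N$. The couplings, fields, energy and overlaps are
$$W=\frac1N\sum_{\mu\ge0}d_\mu(\xi^\mu\xi^{\mu\top}-I),\qquad h=WS,\qquad H(S)=-\tfrac12S\cdot WS,\qquad m_\mu=\frac{\xi^\mu\cdot S}{N}.$$
Each neuron is updated at the times of an independent Poisson process of rate one. It then takes the value $-1$ with probability $\phi(h_i)$, where $\phi(h)=1/(1+e^{2\beta h})$ and $\beta=1/T$. At $T=0$ it aligns with its field.

We start the network at $\xi^0$. Dividing the degrees and the temperature by $d_0$, we take $d_0=1$. Put
$$D=d_1=\max_\mu d_\mu,\qquad L=\log D,\qquad \sigma^2=\frac1N\sum_{\mu\ge1}d_\mu^2 .$$
Throughout, $D\to\infty$, $D^2=o(N)$ and $\sigma\le1$. "With high probability" (whp) refers to both patterns and dynamics, as $N\to\infty$.

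Our main regime is
$$\sigma^2L\to a\in[0,\infty),\qquad TL\to\tau\in[0,\infty),\qquad \frac LN\sum_{d_\mu>D^\vartheta}d_\mu^2\to0\ \text{ for every }\vartheta>0. \tag{H}$$
The last condition says that the very strong patterns are negligible by the usual signal-to-noise criterion. It implies $D^2L=o(N)$. Define
$$\Lambda(s)=\sup_{0\le t\le2/\tau}\Big(ts-\frac{at^2}2\Big),\qquad\lambda=\Lambda(1),\qquad a_c(\tau)=\begin{cases}1/2,&\tau\le1,\\ \tau-\tau^2/2,&\tau\ge1.\end{cases}$$
Then $\lambda>1$ if and only if $a<a_c(\tau)$, and $\lambda<1$ if and only if $a>a_c(\tau)$. The change of form at $\tau=1$ is the freezing familiar from the random energy model [6].

Multiplying everything coordinatewise by $\xi^0$, we assume $\xi^0=\mathbf 1$. We identify a configuration with its set $A$ of errors, and write $x=1_A$, $k=|A|$ and $\delta=k/N$. Then $S=\mathbf 1-2x$ and
$$H(S)-H(\mathbf 1)=2x\cdot W\mathbf 1-2x\cdot Wx. \tag{1}$$
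Let $R_\mu=m_\mu(\mathbf 1)$, and note that $DR_1\to0$ in probability. For $J\subset\{1,\dots,p\}$ put $B_J=\frac1N\sum_{\mu\in J}d_\mu(\xi^\mu\xi^{\mu\top}-I)$. We write $B_K$ when $J=\{\mu\ge1:d_\mu\le K\}$.

**Lemma 2.1** *With probability at least $1-2e^{-N}$ we have $\|B_K\|\le C(\sigma+K)$. For $1/N\le\delta\le1$ and $\ell=\log(e/\delta)$, with probability at least $1-2e^{-\delta N}$, all sets $A,F$ of size at most $\delta N$ satisfy*
$$|1_F\cdot B_K1_A|\le C\sqrt{|A||F|}\,\big(\sigma\sqrt{\delta\ell}+K\delta\ell\big).$$

*Proof.* For unit vectors $v,v'$, the variables $(\xi^\mu\cdot v)(\xi^\mu\cdot v')-v\cdot v'$ are independent, centred and uniformly sub-exponential. By Bernstein's inequality [18], $|v\cdot B_Kv'|\le C(\sigma\sqrt{r/N}+Kr/N)$ with probability at least $1-2e^{-r}$. Take a union bound over a $1/4$-net of the sphere, or over the at most $e^{2\delta N\ell}$ pairs of sets. □

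Taking $K=D$ and $K=\sigma$, and using $\frac1N\sum_{d_\mu>\sigma}d_\mu\le\sigma$, we obtain whp
$$\|W\|\le CD,\qquad W\succeq W-\tfrac DN\xi^1\xi^{1\top}\succeq-C\sigma I. \tag{2}$$
With unit degrees, the lemma also shows that a matrix whose columns are at most $N$ given patterns has norm at most $C\sqrt N$ whp.

**Lemma 2.2** *Assume (H). Let $J$ contain all $\mu\ge1$ with $d_\mu\le D^\vartheta$, for some fixed $\vartheta>0$, and let $z=B_J\mathbf 1$.*

*(a) For fixed real $t$, whp the overlaps $R=(R_\mu)$ are such that, uniformly in $A$,*
$$\mathrm E\big[e^{tLx\cdot z}\,\big|\,R\big]\le D^{k(at^2/2+o(1))}.$$

*(b) For fixed $\gamma>0$ and $w$ with $w^2<2a$, whp $\#\{i:|z_i+w|<\gamma\}\ge ND^{-w^2/2a-\gamma}$.*

*Proof.* (a) We have $x\cdot z=\sum_Jd_\mu(R_\mu\,\xi^\mu\cdot x-k/N)$. Given $R_\mu$, the sum $\xi^\mu\cdot x$ is a sample without replacement from signs of mean $R_\mu$. By Hoeffding's bound [10], the logarithm of the conditional expectation is at most
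$$k\Big(tL\sum_Jd_\mu(R_\mu^2-1/N)+\tfrac12t^2L^2\sum_Jd_\mu^2R_\mu^2\Big).$$
The first sum has mean zero and variance at most $2\sigma^2/N$. The quantity $L\sum_Jd_\mu^2R_\mu^2$ has mean tending to $a$ and variance at most $2L^2D^2\sigma^2/N\to0$. This proves (a).

(b) Let $V$ be a fixed set of $\lfloor N/L\rfloor$ sites. For $i\in V$ write $z_i=z_i'+z_i''$, where
$$z_i'=\sum_Ju_\mu\xi_i^\mu,\qquad u_\mu=\frac{d_\mu}N\sum_{j\notin V}\xi_j^\mu .$$
The remainder $z_i''$ is a weighted sum of independent signs, with variance $O(L^{-2})$. By the inequalities of Hoeffding and Markov, whp it reaches $\gamma/2$ in modulus at no more than $ND^{-2}$ sites.

As in (a), $L\sum u_\mu^2\to a$ in probability, and the degrees above $\sqrt D$ contribute $o(1)$ to this. For the other degrees, $L^3\sum u_\mu^4$ has mean at most $3L^3D\sigma^2/N\to0$. Hence $L^{-1}\sum\log\cosh(tLu_\mu)\to at^2/2$ for every $t$. The Gärtner–Ellis theorem [5] gives, whp,
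$$\Pr\big(|z_i'+w|<\gamma/2\,\big|\,u\big)\ge D^{-w^2/2a-o(1)}.$$
Given $u$, the $z_i'$ are independent. The number of these events that occur is therefore binomial with diverging mean, and (b) follows. □

For $T>0$, the *weight* of a set $\mathcal X$ of configurations is $\sum_{S\in\mathcal X}e^{-\beta(H(S)-H(\mathbf 1))}$.

**Lemma 2.3** *Given the patterns, the probability of visiting a set $\mathcal X\not\ni\mathbf 1$ by time $t$ is at most $Nt$ times its weight.*

*Proof.* By reversibility, the probability of being in $\mathcal X$ after any given number of updates is at most its weight. The expected number of updates is $Nt$. □

## 3 Stability beside a strong pattern: $a<a_c(\tau)$

We first show that errors cannot become numerous unless they reinforce one another.

**Lemma 3.1** *Assume (H), and fix $s>0$ and $0<r<\Lambda(s)$. Whp the following holds for every $k\ge ND^{-r}$. All configurations with $k$ errors and $x\cdot Wx\le(1-s)k$ have energy above $H(\mathbf 1)$. If $T>0$, their total weight is at most $e^{-k}$.*

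*Proof.* Let $z=B_D\mathbf 1$ and $E_A=\sum_{i\in A}(s-1/N+z_i)$. By (1), these configurations satisfy $H(S)-H(\mathbf 1)\ge2E_A$. Choose $0<t<2/\tau$ with $ts-at^2/2>r$, so that $tL\le2\beta$ for large $N$. By Lemma 2.2(a),
$$\mathrm E\Big[\sum_{|A|=k}e^{-tLE_A}\,\Big|\,R\Big]\le(eD^r)^kD^{-k(ts-at^2/2-o(1))}.$$
By Markov's inequality, whp the sum is at most $e^{-k}$ for all these $k$. Each $E_A$ is then positive, and so $e^{-2\beta E_A}\le e^{-tLE_A}$. □

**Theorem 3.2** *Assume (H) with $a<a_c(\tau)$, and fix $1<r<\min(\lambda,2)$. Whp every configuration at distance $\lceil ND^{-r}\rceil$ from $\xi^0$ has higher energy than $\xi^0$, and*
$$\delta(t)<D^{-r}\qquad\text{for all }t\le\exp(ND^{-r}/2).$$

*Proof.* Let $k=\lceil ND^{-r}\rceil$, which is at least $N^{1-r/2}$. Choose $s<1$ with $\Lambda(s)>r$. Since $r>1$, Lemma 2.1 with $K=D$ shows that whp $x\cdot Wx=o(k)$ uniformly over $|A|=k$. So Lemma 3.1 applies to every configuration at distance $k$. For $T>0$ we conclude by Lemma 2.3. For $T=0$ the energy never increases. □

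Beyond $a=1/2$ there is no energy barrier at any radius up to the distance of the strongest pattern.

**Theorem 3.3** *Assume (H) with $a>1/2$. Whp there is a shortest path from $\xi^0$ to $\xi^1$ in the hypercube on which every configuration after the first has lower energy than $\xi^0$.*

*Proof.* Let $z=B_J\mathbf 1$ with $J=\{2,\dots,p\}$, so that whp $(W\mathbf 1)_i=1+z_i+o(1)$ uniformly in $i$. Choose $\gamma>0$ so small that $w=1+2\gamma$ and $r=w^2/2a+\gamma$ satisfy $r<1$. By Lemma 2.2(b), the set $U=\{i:z_i<-1-\gamma\}$ has at least $ND^{-r}$ elements. It is independent of $\xi^1$, so whp at least a third of its sites have $\xi_i^1=-1$. Flip all sites with $\xi_i^1=-1$, one at a time, beginning with those in $U$.

For $k\le ND^{-r}/3$, Equations (1) and (2) bound the energy change by $-2k(\gamma-o(1))$.

For larger $k$, Lemma 2.2(a) with $t=1$ and a union bound give $x\cdot z\le(a+2)k$ for all sets of size $k$. On our path, (2) gives $x\cdot Wx\ge Dk^2/N-o(k)$. Since $Dk/N\ge D^{1-r}/3\to\infty$, the energy change is again negative. □

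## 4 Loss of a pattern: $a>a_c(\tau)$

A downhill path need not be followed by the dynamics, so the converse of Theorem 3.2 is much harder.

**Theorem 4.1** *Suppose that either*

*(i) (H) holds with $\tau>0$ and $a>a_c(\tau)$, or*

*(ii) $D\to\infty$, $D^2=o(N)$, $\sigma\le1$, $T\le1$ and $T\log D\to\infty$.*

*Then there is $c>0$ such that whp $\delta(t)\ge c$ for some $t\le\log N$. In case (i), $c$ depends only on $a$ and $\tau$. In case (ii) it is an absolute constant.*

Case (ii) includes every fixed small load and every fixed small positive temperature. In both cases $1\le\beta\le CL$ for large $N$.

Write $\eta=\xi^1$ and $m=m_1$, and split the field as
$$h=g+Dm\eta .$$
As a function of $S$, the field $g$ does not involve $\eta$. Define a susceptibility and an error rate by
$$\chi=\frac1N\sum_ie^{-2\beta|g_i|},\qquad\rho=\frac1N\sum_i\phi(g_i),$$
and note that $\chi\le2\rho$. Given constants $0<\gamma\le1$, $0<c_1\le1/50$ and $c>0$, call a configuration *calm* if
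$$\delta<c\qquad\text{and}\qquad\#\{i:h_i<-\gamma\}\le c_1N.$$

The proof has three parts. Calm configurations that the dynamics can reach satisfy $D\chi^2\gg\rho$ (Proposition 4.4). This inequality cannot hold for long (Proposition 4.5). Once the configuration is not calm, macroscopic errors follow (Lemma 4.6). We need two preliminary lemmas.

**Lemma 4.2** *There is an absolute constant $C_0\ge1$ such that whp $\|W\mathbf 1\|\le C_0\sqrt N$, and every configuration with $\#\{i:h_i<-1\}\le N/50$ satisfies $\|h\|\le C_0\sqrt N$ and $D|m|\le C_0$.*

*Proof.* Fix a large constant $K$. Let $\Xi$ have as columns the at most $N/K^2$ patterns of degree above $K$, and let $u_\mu=d_\mu m_\mu$ for these patterns. By Lemma 2.1, for every $S$ we have $h=\Xi u+e$ with $\|e\|\le CK\sqrt N$, and $\|\Xi\|\le C\sqrt N$.

The Paley–Zygmund inequality gives $\Pr(u\cdot\xi\le-\|u\|/2)\ge3/32$ for uniform signs $\xi$. By Theorem 1.1, for large $K$ and all $u$, at least $N/32$ sites have $(\Xi u)_i\le-\|u\|/2$. If $\|u\|$ exceeds a large constant, more than $N/50$ of these have $h_i<-1$. So the hypothesis bounds $\|u\|$, and with it $\|h\|/\sqrt N$ and $D|m|$.

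At $S=\mathbf 1$, Chebyshev's inequality gives $\|u\|^2\le\sum_{\mu\ge1}d_\mu^2R_\mu^2\le2$ whp. □

Part (b) of the next lemma is a weak local tail bound of the kind studied in [7].

**Lemma 4.3** *Let $y=u\cdot\xi$, where $u\in\mathbb R^n$ and $\xi$ is uniform in $\{\pm1\}^n$.*

*(a) If $v\in[-1,1]^n$, $\|v\|^2\le2.2\log(1/\delta)$ and $\delta$ is below an absolute constant, then $\Pr(y\ge u\cdot v/2)\ge\delta^{1/3}$.*

*(b) For each $\gamma>0$ there is $c_\gamma>0$ such that $\Pr(y\ge1+\gamma)\le c_\gamma$ implies $\Pr(y\ge1)\ge2\Pr(y\ge1+\gamma)$.*

*Proof.* Let $v\in[-1,1]^n$, and let $\xi'$ be independent signs with means $\vartheta v_\mu$, where $0<\vartheta<1$. The centred sum $X=u\cdot\xi'-\vartheta u\cdot v$ satisfies $\mathrm EX^4\le4(\mathrm EX^2)^2/(1-\vartheta^2)$. A nonzero centred variable has $\Pr(X\ge0)\ge(\mathrm EX^2)^2/(4\mathrm EX^4)$. Hence
$$\Pr(u\cdot\xi'\ge\vartheta u\cdot v)\ge(1-\vartheta^2)/16. \tag{3}$$

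(a) Take $\vartheta=1/2$. The log-likelihood ratio of $\xi'$ against uniform signs is $\sum\log(1+\xi'_\mu v_\mu/2)$. It has mean at most $0.14\|v\|^2$ and variance at most $\|v\|^2$. By (3) and Chebyshev's inequality,
$$\Pr(y\ge u\cdot v/2)\ge\tfrac1{32}\exp(-0.14\|v\|^2-8\|v\|).$$
Since $0.14\times2.2<1/3$, the claim follows.

(b) Take $\vartheta=1/(1+\gamma)$. By (3), $T_\vartheta1_{\{y\ge1\}}\ge(1-\vartheta^2)/16$ on $\{y\ge1+\gamma\}$. Theorem 1.2 then bounds $\Pr(y\ge1)$ below by a constant times $\Pr(y\ge1+\gamma)^{(1+\vartheta^2)/2}$. The exponent is less than one. □

**Proposition 4.4** *Under the hypotheses of Theorem 4.1 one can choose $\kappa,\gamma,c_1>0$ so that the following holds whp, for any sufficiently small fixed $c$. There is a set $\mathcal X\not\ni\mathbf 1$ of weight at most $e^{-\sqrt N}$ such that every calm configuration outside $\mathcal X$ satisfies*
$$D|m|\le C_0,\qquad D\chi^2\ge D^\kappa\rho. \tag{4}$$

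*Proof.* The first inequality is Lemma 4.2. In case (ii), take $\gamma=1$, $c_1=1/50$ and $\mathcal X=\emptyset$. Then $\|g\|\le2C_0\sqrt N$, so $\chi\ge\frac12e^{-C\beta}=D^{-o(1)}$, and $\kappa=1/2$ works.

In case (i) we have $0<\lambda<1$. On $[0,1]$, the function $\Lambda$ is increasing and $(2/\tau)$-Lipschitz, and it satisfies
$$\Lambda(s)\ge\lambda s^2,\qquad\Lambda(s)=\frac{w(s)^2}{2a}+\frac{2(s-w(s))}\tau,\qquad w(s)=\min(s,2a/\tau). \tag{5}$$
The term $w^2/2a$ is read as zero when $w=0$.

We choose small constants in the order $\theta,\gamma,c_1,c$, each sufficiently small given $a$, $\tau$ and its predecessors. We take $1/\gamma$ to be an integer and put $\mathcal G=\{0,\gamma,2\gamma,\dots,1\}$. In this proof $C$ depends only on $a$ and $\tau$.

*Step 1: a decomposition at each scale.* Fix $k<cN$. Call $\delta$ *large* if $\delta>D^{-\theta}$, and then put $\delta_*=\delta$. Otherwise call it *small*, and let $\delta_*$ be the least integer power of $D^{-\gamma}$ that is at least $\max(\delta,D^{-\lambda})$. In the small case $\delta_*\le D^{-\theta/2}$, and $\delta_*$ takes boundedly many values. Put
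$$K=\delta_*^{-3/4},\qquad\Delta=\delta_*^{7/5},\qquad z=B_K\mathbf 1 .$$
Call $\mu\ge1$ *heavy* if $d_\mu>K$. There are $n\le\delta_*^{3/2}N$ heavy patterns, and $\eta$ is one of them. Let
$$y_i=-\sum_{\mu\text{ heavy},\,\mu\ne1}d_\mu m_\mu\xi_i^\mu .$$
Let $y$ denote the same sum with the same coefficients but fresh uniform signs. Probabilities involving $y$ refer only to these signs.

Apply Lemma 2.1 at scale $\delta_*$, with $\ell=\log(e/\delta_*)$. It gives $|x\cdot B_Kx|\le\gamma k$. It also shows that any set $F$ of at most $\delta_*N$ sites on which $B_Kx>\gamma$ satisfies
$$|F|\le C\gamma^{-2}\delta_*^{3/2}\ell^2N\le\Delta N/2.$$
By passing to subsets, the bound holds for the set of all such sites, and likewise where $B_Kx<-\gamma$. The diagonal terms from $\xi^0$ and the heavy patterns are at most $1/N+\sigma^2/K=o(1)$. Thus, outside $\Delta N$ *exceptional* sites,
$$|g_i-(1+z_i-y_i)|\le3\gamma. \tag{6}$$

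Define $U_w=\{i:|z_i+w|<\gamma\}$ and $U_w^+=\{i:|z_i|\ge w\}$. Doob's inequality gives $\mathrm E\max_K\|B_K\mathbf 1\|^2\le4\sigma^2N$. So whp $|U_0|\ge N/2$ at all scales. At the small scales, Lemma 2.2(b) and Hoeffding's inequality give whp, for $s,w\in\mathcal G$,
$$|U_{w(s)}|\ge ND^{-w(s)^2/2a-\gamma},\qquad|U_w^+|\le ND^{-\Lambda(w)+\gamma}. \tag{7}$$

All these sets are independent of the heavy patterns. We apply Theorem 1.1 to them with $n_0=\delta_*^{3/2}N\ge N^{1/4}$, which gives an error $E\le\Delta N$. The failure probabilities in Lemma 2.1 and Theorem 1.1 are summable over $k$. So whp everything in this step holds for all configurations at once.

*Step 2: regularity of the tail.* Let $S$ be calm. A non-exceptional site in $U_0$ with $y_i-Dm\eta_i\ge1+5\gamma$ has $h_i<-\gamma$. Apply Theorem 1.1 to this linear form, and use the symmetry of the sign that multiplies $Dm$. We obtain
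$$\Pr(y\ge1+5\gamma)\le8c_1+16\Delta.$$
Lemma 4.3(b) now gives
$$\Pr(b\le y<1+5\gamma)\ge\tfrac12\Pr(y\ge b)\qquad\text{for all }b\le1. \tag{8}$$

*Step 3: many errors require a heavy field.* Let $\mathcal X$ be the union of the sets in Lemma 3.1, taken over $s\in\mathcal G$ with $\Lambda(s)>\gamma$ and $r=\Lambda(s)-\gamma$. Its members have at least $N/D\gg\sqrt N$ errors, so its weight is at most $e^{-\sqrt N}$.

Let $S\notin\mathcal X$ be calm, with $\delta\ge D^{-\lambda+\gamma}$. Take the least $s\in\mathcal G$ with $\delta\ge D^{-\Lambda(s)+\gamma}$. Then
$$x\cdot Wx>(1-s)k,\qquad D^{-\Lambda(s)}\ge\delta D^{-C\gamma}. \tag{9}$$

For heavy $\mu$ put $v_\mu=\xi^\mu\cdot x/k$, so that $m_\mu=R_\mu-2\delta v_\mu$. For a fixed set $A$, the sub-Gaussian bound gives $\mathrm E\exp(0.475k\|v\|^2)\le20^{n/2}$, and here $n\le k$. A union bound over the at most $(e/\delta)^k$ sets shows that
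$$\|v\|^2\le2.2\log(1/\delta)$$
for all of them, except with probability $e^{-k}$. This too is summable over the relevant $k$.

A heavy pattern contributes at most $\delta d_\mu v_\mu^2=\frac12d_\mu(R_\mu-m_\mu)v_\mu$ to $x\cdot Wx/k$. For $\eta$ this equals $D(R_1-m)^2/(4\delta)\le C/(D\delta)=o(1)$. The pattern $\xi^0$ and the patterns that are not heavy contribute at most $2\gamma$ together. Hence
$$-\frac12\sum_{\mu\text{ heavy},\,\mu\neq1}d_\mu m_\mu v_\mu\ \ge\ 1-s-2\gamma-o(1)-\frac12\|v\|\Big(\sum_{\mu\text{ heavy}}d_\mu^2R_\mu^2\Big)^{1/2}.$$
For small $\delta$, the last sum is $o(1/L)$ whp by (H), while $\|v\|^2\le2.2L$. For large $\delta$, the sum is at most $(a+1)/L$ whp, while $\|v\|^2\le2.2\theta L$. By Lemma 4.3(a),
$$\Pr(y\ge1-s-\gamma')\ge\delta^{1/3},\qquad\gamma'=\begin{cases}3\gamma,&\delta\text{ small},\\ C\sqrt\theta,&\delta\text{ large}.\end{cases} \tag{10}$$

*Step 4: large $\delta$.* By (5) and (9), $s\le C\sqrt\theta$. Equations (8) and (10) then give $\Pr(|y-1|\le C\sqrt\theta)\ge\delta^{1/3}/2$. By Theorem 1.1 on $U_0$ and by (6), at least $N(\delta^{1/3}/8-2\Delta)$ sites have $|g_i|\le C\sqrt\theta$. So $\chi\ge D^{-C\sqrt\theta}\ge D^{-1/4}$. As $\rho\le1$, Equation (4) holds for any $\kappa\le1/2$.

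*Step 5: small $\delta$.* Put
$$\Pi=\max_{s\in\mathcal G}D^{-\Lambda(s)}\Pr(y\ge1-s).$$
We show that both $\rho$ and $\chi$ are comparable to $\Pi$.

Taking $s=1$ gives $\Pi\ge D^{-\lambda}/2$. If $\delta\ge D^{-\lambda+\gamma}$, then (9) and (10) give $\Pi\ge\delta^{4/3}D^{-C\gamma}$. In all cases, therefore, $\Pi\ge\delta_*^{4/3}D^{-C\gamma}$, and so
$$\Delta/\Pi\le D^{-\theta/30+C\gamma}.$$
Since $\gamma$ is small compared with $\theta$, terms of size $\Delta$ are negligible below.

For the upper bound on $\rho$, let $w$ and $1-s$ be the largest points of $\mathcal G$ not exceeding $|z_i|$ and $|y_i|$ respectively. At a non-exceptional site, (6) gives $\phi(g_i)\le D^{C\gamma-2(s-w)_+/\tau}$. By (7) and Theorem 1.1, the number of sites with given $(w,s)$ is at most
$$4ND^{-\Lambda(w)+\gamma}\Pr(y\ge1-s)+2\Delta N .$$
Since $\Lambda(w)+2(s-w)_+/\tau\ge\Lambda(s)$, summing over $(w,s)$ gives $\rho\le D^{C\gamma}\Pi$.

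For the lower bound on $\chi$, let $s$ attain the maximum in $\Pi$. By (8), there is $s'\le s$ in $\mathcal G$ such that the interval $I=[1-s',1-s'+5\gamma]$ satisfies
$$\Pr(y\in I)\ge\tfrac\gamma4\Pr(y\ge1-s).$$
Non-exceptional sites in $U_{w(s')}$ with $y_i\in I$ have $|g_i|\le s'-w(s')+9\gamma$. Count them by (7) and Theorem 1.1, and use (5). This gives
$$\chi\ge D^{-\Lambda(s')-C\gamma}\Pr(y\ge1-s)-2\Delta\ge D^{-C\gamma}\Pi .$$

Therefore $D\chi^2/\rho\ge D^{1-C\gamma}\Pi\ge D^{1-\lambda-C\gamma}$, and (4) holds with $\kappa=(1-\lambda)/2$. □

The next proposition is the dynamical core of the proof. It uses nothing about the patterns other than $\eta$.

**Proposition 4.5** *Fix $\kappa>0$ and suppose $1\le\beta\le CL$. Let $t_*$ be the first time at which (4) fails. Whp $t_*\le CD^{-\kappa}\log N$.*

*Proof.* Condition on all patterns except $\eta$. Introduce the clock $\omega_t=\int_0^tD\chi\,ds$. Before $t_*$, Equation (4) and $\chi\le2\rho$ give
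$$dt\le2D^{-\kappa}d\omega,\qquad\sqrt\rho\,dt\le D^{-(1+\kappa)/2}d\omega. \tag{11}$$
Put
$$M=\sqrt N\,m,\qquad f=\frac1N\sum_i\eta_i(\tanh\beta h_i-\tanh\beta g_i),\qquad X=\frac{\eta\cdot\phi(g)}{\|\phi(g)\|}.$$
The drift of $m$ is $\frac1N\eta\cdot\tanh\beta h-m$, and $\tanh\beta g_i=1-2\phi(g_i)$. Hence
$$M_t=V_t+\int_0^t\Big(M_0-M-\frac{2\,\eta\cdot\phi(g)}{\sqrt N}\Big)ds+Z_t,\qquad V_t=M_0+\sqrt N\int_0^tf\,ds, \tag{12}$$
where $Z$ is a martingale whose predictable quadratic variation grows at rate at most $4$. Also $|\eta\cdot\phi(g)|\le|X|\sqrt{N\rho}$.

Every term of $f$ has the sign of $m$. Using $|\tanh(b+b')-\tanh b|\ge e^{-2|b|-2}\min(|b'|,1)$, we find a constant $c_2>0$ such that
$$|f|\ge c_2D\chi|m|\qquad\text{before }t_*. \tag{13}$$
We shall show that $M$ follows $V$, which grows exponentially by (13).

*The information in the trajectory.* Let $\mathrm P_0$ be the law under which $\eta$ is uniform and the updates use $g$ in place of $h$. Under $\mathrm P_0$ the trajectory is independent of $\eta$. Let $I_t$ be the log-likelihood ratio of the true law against $\mathrm P_0$ up to time $t$, when $\eta$ and all updates are recorded.

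Consider an update of site $i$ before $t_*$. Put $b=\beta h_i$, $b'=\beta Dm\eta_i$ and $\vartheta=1/(C_0\beta)$, so that $\vartheta\le1$ and $|\vartheta b'|\le1$. With $F=\log\cosh$, the increment $\Delta I$ satisfies, under the true law,
$$\begin{aligned}\log\mathrm Ee^{\vartheta\Delta I}&=F(b+\vartheta b')-F(b)-\vartheta\big(F(b)-F(b-b')\big)\\&\le\vartheta b'\big(\tanh(b+\vartheta b')-\tanh(b-b')\big)\\&\le9\vartheta b'\big(\tanh b-\tanh(b-b')\big).\end{aligned}$$
The first inequality is convexity. The second holds because a shift by at most one changes $\operatorname{sech}^2$ by a factor of at most $e^2$.

The last expression is bounded by $18$. Summing over sites, we see that $\exp(\vartheta I_t-C\vartheta\beta DN\int_0^tmf\,ds)$, stopped at $t_*$, is a supermartingale. So with probability at least $1-1/D$,
$$I_t\le C\beta D\int_0^tM\,dV+C_0\beta L\qquad\text{for all }t\le t_*. \tag{14}$$

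Under $\mathrm P_0$, given the trajectory, $X_t$ is a normalised sum of independent signs. Its conditional moment therefore satisfies $\mathrm E_0e^{X_t^2/4}\le\sqrt2$, while $\omega$ is a function of the trajectory alone. Put $\zeta_t=\exp(X_t^2/4-I_t-\omega_t)$. Changing measure at each time gives
$$\mathrm E\int_0^\infty\zeta\,d\omega=\mathrm E_0\int_0^\infty e^{X^2/4-\omega}d\omega\le\sqrt2 .$$
Using Markov's inequality and $\log\zeta\le\zeta$, we have whp
$$\int_0^\infty\zeta\,d\omega\le L,\qquad X_t^2\le4(I_t+\omega_t+\zeta_t). \tag{15}$$

Next, apply Doob's inequality on $\{\omega_t\le2^j\}$ for $j\ge0$, using (11). It gives whp
$$|Z_t|\le D^{-\kappa/4}(1+\omega_t)\qquad\text{for all }t\le t_*. \tag{16}$$
Finally, $|M_0|\ge1/L$ whp. We treat $M_0>0$, the other sign being symmetric.

*Growth of the overlap.* Let $t\le t_*$, and suppose that $|M-V|\le V/2$ on $[0,t)$. By (13), $dV\ge\frac12c_2V\,d\omega$ there. So for $s\le t$,
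$$V_s\ge L^{-1}e^{c_2\omega_s/2},\qquad\int_0^sV\,d\omega\le CV_s,\qquad1+\omega_s\le CLV_s .$$
Since $DV^2\ge D/L^2\ge L$, Equation (14) gives $I_s\le C\beta DV_s^2$. Then (15) gives $|X_s|\le C\sqrt{\beta D}\,V_s+\zeta_s$. Substituting in (12), and using (11), (15) and (16), we obtain
$$|M_t-V_t|\le C\big(D^{-\kappa}+\sqrt\beta\,D^{-\kappa/2}+L^2D^{-1/2}+LD^{-\kappa/4}\big)V_t\le V_t/4 .$$

By right-continuity, the bound $|M-V|\le V/2$ therefore persists up to $t_*$. Thus
$$\sqrt N\ge M_t\ge(2L)^{-1}\exp(c_2D^\kappa t/4)\qquad\text{for }t\le t_*,$$
and the result follows. □

For the last step we use the dual form of the mean field free energy, the usual Lyapunov function of analogue networks.

**Lemma 4.6** *Let $1\le\beta\le CL$, and let $c$ be small enough in terms of $\gamma c_1$. If $t_1$ is the first time at which the configuration is not calm, then whp $\delta$ reaches $c$ by time $t_1+1$.*

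*Proof.* Let $\psi(h)=T\log(1+e^{-2\beta h})$. Then $\psi'=-2\phi$, $0\le\psi''\le\beta$ and $2h_-\le\psi(h)\le2h_-+2\phi(h)$. Put
$$\Psi=\frac1N\sum_i\psi(h_i),\qquad G=\Psi-\frac2Nx\cdot Wx,\qquad\rho'=\frac1N\sum_i\phi(h_i).$$
Site $j$ flips at rate $S_j(\phi(h_j)-x_j)$. Since $W$ has zero diagonal, a flip changes $G$ by
$$\frac4NS_j\big(W(\phi(h)-x)\big)_j+r_j,\qquad0\le r_j\le\frac{2\beta}N\|We_j\|^2 .$$
By (2), the drift of $G$ is at least
$$\frac4N(\phi(h)-x)\cdot W(\phi(h)-x)\ge-C(\rho'+\delta).$$
We have $\mathrm E\|We_j\|^4\le12$, so whp $\sum_j\|We_j\|^4\le N^{3/2}$. The quadratic variation of $G$ then grows at rate at most $CD^2/N+C\beta^2/\sqrt N=o(1)$. The drift of $\delta$ is $\rho'-\delta$, and its quadratic variation grows at rate at most $1/N$. So whp both martingale parts are $o(1)$ on $[t_1,t_1+1]$.

Suppose that $\delta<c$ throughout this interval. Then
$$\int_{t_1}^{t_1+1}\rho'\,ds\le2c+o(1). \tag{17}$$
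At time $t_1$ more than $c_1N$ fields are below $-\gamma$, so $\Psi\ge2\gamma c_1$. Either $t_1=0$ or the previous configuration was calm. Hence $\|h\|\le2C_0\sqrt N$, by Lemma 4.2 and (2), and
$$|x\cdot Wx|=\tfrac12|x\cdot(W\mathbf 1-h)|\le2C_0\sqrt c\,N.$$
By the drift bound, (17) and (2), throughout the interval
$$\Psi=G+\tfrac2Nx\cdot Wx\ge2\gamma c_1-C\sqrt c-o(1)\ge\gamma c_1 .$$

At each of these times, Lemma 4.2 leaves two possibilities. Either $\rho'\ge1/100$, or $\|h\|\le C_0\sqrt N$, in which case $\Psi\le2C_0\sqrt{2\rho'}+2\rho'$ by the Cauchy–Schwarz inequality. In both cases $\rho'$ is bounded below by a positive constant depending only on $\gamma c_1$. This contradicts (17) for small $c$. □

*Proof of Theorem 4.1.* By Lemma 2.3, whp the network avoids $\mathcal X$ up to time $\log N$. By Proposition 4.4, it then satisfies (4) for as long as it is calm. By Proposition 4.5, it ceases to be calm by time $CD^{-\kappa}\log N$. Lemma 4.6 completes the proof. □

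## 5 Storage capacity for three distributions of degrees

We say that a pattern is *retained* if the conclusion of Theorem 3.2 holds for it, and *lost* if that of Theorem 4.1 holds. With a single strong pattern we can also say where the network goes.

**Corollary 5.1** (One strong pattern). *Store one pattern of degree $D\to\infty$, with $D^2\log D=o(N)$, together with $(a+o(1))N/\log D$ simple patterns. Let $T=\tau/\log D$ with $\tau>0$. A given simple pattern is retained if $a<a_c(\tau)$ and lost if $a>a_c(\tau)$. In the second case, for each $\varepsilon>0$, whp $|m_1(t)|\ge1-\varepsilon$ for some $t\le2\log N$.*

*Proof.* Condition (H) holds, so only the last claim needs proof. Take $c$ small, and consider the first time at which $\delta\ge c$. By Lemma 2.3 and Lemma 3.1 with $s=1/2$, whp $x\cdot Wx>k/2$ at that time. By Lemma 2.1, the simple patterns contribute at most $k/4$ to this. So $D(m-R_1)^2/(4\delta)\ge1/4$, and $|m|\ge\frac12\sqrt{c/D}$.

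Lemma 2.1 also gives $\|g\|\le C\sqrt N$ for every configuration. As long as $|m|\ge\frac14\sqrt{c/D}$, all but $O(N/D)$ sites therefore have $|g_i|\le D|m|/2$. The drift of $|m|$ is then $1-|m|-o(1)$. Over a bounded time its martingale part is of order $N^{-1/2}=o(D^{-1/2})$. Hence $|m|$ stays above $\frac14\sqrt{c/D}$, and it exceeds $1-\varepsilon$ after a further time $\log(2/\varepsilon)$. □

Thus the square law for a strong pattern is accompanied by a logarithmic law for all the others. In the next two examples no pattern is made strong on purpose. Degrees and temperatures are given before normalisation.

**Corollary 5.2** (Zipf's law). *Let $p\sim bN/\log N$ patterns have degrees $\mu^{-s}$, $1\le\mu\le p$, where $b>0$ and $0<s<1/2$. Let $T=\tau p^{-s}/(s\log p)$ with $0<\tau\le1$. For $0<q\le1$, the pattern of rank $\lceil qp\rceil$ is retained if $bq^{2s}<(1-2s)/(2s)$, and lost if $bq^{2s}>(1-2s)/(2s)$.*

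*Proof.* Normalise at rank $\nu=\lceil qp\rceil$. Then $D=\nu^s$ and $L\sim s\log N$. We find $\sigma^2L\to bsq^{2s}/(1-2s)$, and the normalised temperature parameter is $\tau q^s\le1$. The normalised degrees above $D^\vartheta$ have squares summing to $O(\nu^{1-\vartheta(1-2s)})$. So (H) holds, and the threshold is $a=1/2$. □

The capacity for the least frequent patterns is therefore $\frac{1-2s}{2s}\,N/\log N$. The signal-to-noise criterion would give a capacity linear in $N$.

**Corollary 5.3** (Sampling with replacement). *Make $p$ draws with replacement from a pool of $p$ random patterns, and store each draw. Consider a pattern that was drawn $d$ times, where $d\ge1$ is fixed.*

*(a) Let $p\sim bN/\log\log N$ with $b>0$, and $T=\tau/\log\log N$ with $0<\tau\le1$. The pattern is retained if $b<d^2/4$ and lost if $b>d^2/4$.*

*(b) Let $p\sim\alpha N$, and fix $0<\alpha<1/2$ and $0<T\le1$. The pattern is lost, with an absolute constant $c$, however small $\alpha$ and $T$ are.*

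*Proof.* Whp the largest degree is $(1+o(1))\log p/\log\log p$ [17], so $L\sim\log\log N$. Also $\sum d_\mu^2\sim2p$ whp, and $\mathrm E\sum d_\mu^3=O(p)$. The last bound shows that degrees above any diverging level contribute $o(p)$ to the sum of squares. Now condition on the degrees. In (a), condition (H) holds with $a=2b/d^2$ and temperature parameter $\tau/d\le1$. In (b), Theorem 4.1(ii) applies. □

## 6 Conclusion

We have shown that the stability of a Hebbian memory depends on the largest degree in the network, as well as on the sum of the squares of the degrees. Under (H), at temperatures of order $1/\log D$, the curve $a=a_c(\tau)$ separates stretched exponential lifetimes from loss in logarithmic time. In the interpretation of [8, 9], a deeply learned prototype takes over the recall of unrelated memories, even when it adds nothing appreciable to their crosstalk.

The results are asymptotic in $D$, and the effect in Corollary 5.3 sets in extremely slowly. We have not treated the critical curve itself. When $T\log D\to0$ and $a>1/2$, we have proved that a path below the initial energy exists, but not that the dynamics escapes. With several strong patterns, we have shown that a fixed fraction of errors is reached, without identifying the final state.
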